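# A short proof of semiglobal stability for continuification control under limited sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Maffettone, di Bernardo and Porfiri that high-dimensional continuification control is semiglobally stable in $L^2$ under limited sensing. Like the original proof, ours concerns classical solutions, assumes $L^2$ bounds on the target density and its gradient, and needs the neglected part of the interaction kernel and its divergence to be in $L^2$. It rests on the product rule and the inequality $2\mathbf p\cdot\mathbf q\le|\mathbf p|^2+|\mathbf q|^2$, and a rescaling recovers the original gain condition. We also show by an example that the divergence assumption cannot be deleted, and we prove $L^1$ and $L^\infty$ substitutes for sharply truncated $C^1$ kernels.

## I. Introduction

In continuification control, a large population of agents is replaced by its density, a feedback is designed for the resulting partial differential equation, and that feedback is sampled to obtain the agents' inputs [1], [2]. The high-dimensional design in [3] cancels the interactions through a convolution with the density error, which requires measurements over the whole domain.

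A finite sensing radius makes this cancellation incomplete. The consequences were studied on the ring in [4], and in higher dimensions by Maffettone, di Bernardo and Porfiri [5]; see [6] for a recent review. The main result of [5], its Theorem 2, says that a sufficiently large gain drives to zero every error starting in a prescribed ball. Its proof, the only one we know for this setting, splits the derivative of $\|e\|_2^2$ into a damping term and three integrals. The integrals are estimated separately, using two auxiliary lemmas and the inequalities of Hölder, Minkowski and Young.

Here we keep the three integrals together. Their sum is the integral, over pairs of points, of a single scalar product, and the square of each factor can be integrated exactly. Both lemmas and all three functional inequalities then become unnecessary. We retain from [5] the Lyapunov function, the removal of $\nabla e$ by periodicity, and the final invariance argument. Such energy computations are standard for aggregation equations [7], and our estimate of the scalar product is the device used in the textbook proof of the Cauchy–Schwarz inequality. Our contribution is the factorization that makes this device sufficient.

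Sections II and III fix the notation and the assumptions. Section IV contains the whole proof of the main theorem. The next two sections are supplements. Section V obtains the perturbation theorem of [5] from the same identity, and Section VI treats kernels with a jump, which the argument of [5] does not cover.

## II. Mathematical preliminaries

Let $\Omega=[-\pi,\pi]^d$, $d\ge1$, with opposite faces identified. All functions are periodic, so a divergence has zero integral over $\Omega$. Integrals are over $\Omega$ unless indicated otherwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. Subscripts $t$ and $x_i$ denote partial derivatives.

Derivatives of kernels are distributional. Thus, for $\mathbf g\in L^1$ and $e\in C^1$, the convolution
$$(\mathbf g*e)(\mathbf x)=\int\mathbf g(\mathbf x-\mathbf y)\,e(\mathbf y)\,\mathrm d\mathbf y$$
is $C^1$, and $\nabla\cdot(\mathbf g*e)=(\nabla\cdot\mathbf g)*e$.

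## III. Model and problem statement

### A. Error dynamics

In [3], [5], the agents' density $\rho$ and a smooth target density $\rho^{\mathrm d}\ge0$ satisfy
$$\rho_t+\nabla\cdot[\rho\,(\mathbf f*\rho)]=q,\qquad \rho^{\mathrm d}_t+\nabla\cdot[\rho^{\mathrm d}(\mathbf f*\rho^{\mathrm d})]=0,$$
where $\mathbf f$ is the interaction kernel. With error $e=\rho^{\mathrm d}-\rho$ and gain $K_{\mathrm p}>0$, the control is
$$q=K_{\mathrm p}e-\nabla\cdot[e\,(\mathbf f*\rho^{\mathrm d})]-\nabla\cdot[\rho\,(\hat{\mathbf f}*e)].$$
For a sensing radius $\Delta$, the kernel $\hat{\mathbf f}$ equals $\mathbf f$ on $\{|\mathbf z|\le\Delta\}$ and vanishes elsewhere. Subtracting the two balance laws gives
$$e_t=-K_{\mathrm p}e+\nabla\cdot\big[(\rho^{\mathrm d}-e)\tilde{\mathbf V}\big],\qquad \tilde{\mathbf V}=\mathbf g*e,\quad \mathbf g=\hat{\mathbf f}-\mathbf f.\tag{1}$$

A *solution* is a classical one, $e\in C^1(\Omega\times[0,T))$ with $T\le\infty$. As in [5], we estimate solutions and do not develop an existence theory. Bounds hold on $[0,T)$, and limits as $t\to\infty$ refer to $T=\infty$.

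### B. Problem statement

Given $\gamma>0$, we seek one gain for which $\|e(\cdot,0)\|_2<\gamma$ implies $\|e(\cdot,t)\|_2\to0$. We make two assumptions.

**(A1)** For all $t$, $\|\rho^{\mathrm d}\|_2\le L$ and $\|\rho^{\mathrm d}_{x_i}\|_2\le M_i$, $i=1,\dots,d$.

**(A2)** Both $\mathbf g$ and $h:=\nabla\cdot\mathbf g$ belong to $L^2$.

Assumption (A1) is the hypothesis of [5, Theorem 2], with the constants used there. Assumption (A2) does not appear in that statement, but the proof in [5] needs at least as much. It moves derivatives onto $\mathbf g$ and arrives at the condition $K_{\mathrm p}>(F+G\gamma)/2$, where
$$G=\sum_{i=1}^d\|g_{i,x_i}\|_2,\qquad F=2LG+2\sum_{i=1}^dM_i\|g_i\|_2.\tag{2}$$
Finiteness of the norms in (2) implies (A2). Proposition 1 below shows that the $L^2$ statement becomes false if (A2) is deleted.

## IV. Robustness to limited sensing

**Theorem 1 (Semiglobal stability).** *Assume (A1) and (A2). Given $\gamma>0$, let*
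$$\kappa=L^2+\frac{\gamma^2}{4}+\frac12\Big(\sum_{i=1}^dM_i^2+\|h\|_2^2+\|\mathbf g\|_2^2\Big).$$
*If $K_{\mathrm p}>\kappa$, every solution of (1) with $\|e(\cdot,0)\|_2<\gamma$ satisfies*
$$\|e(\cdot,t)\|_2\le\exp[-(K_{\mathrm p}-\kappa)t]\,\|e(\cdot,0)\|_2.\tag{3}$$

*Proof.* Multiply (1) by $2e$. The product rule gives
$$(e^2)_t+2K_{\mathrm p}e^2+\nabla\cdot(e^2\tilde{\mathbf V})=2e\Big[\big(\rho^{\mathrm d}-\tfrac e2\big)\nabla\cdot\tilde{\mathbf V}+\nabla\rho^{\mathrm d}\cdot\tilde{\mathbf V}\Big].\tag{4}$$
The bracket equals $\mathbf a\cdot(\mathbf b*e)$, where $\mathbf a=(\rho^{\mathrm d}-e/2,\nabla\rho^{\mathrm d})$ and $\mathbf b=(h,\mathbf g)$ take values in $\mathbb R^{1+d}$. Put $\eta=\|e\|_2^2$. Integrating (4) and using $2\mathbf p\cdot\mathbf q\le|\mathbf p|^2+|\mathbf q|^2$, we obtain
$$\begin{aligned}
\eta_t+2K_{\mathrm p}\eta&=\iint2\,[e(\mathbf y)\,\mathbf a(\mathbf x)]\cdot[e(\mathbf x)\,\mathbf b(\mathbf x-\mathbf y)]\,\mathrm d\mathbf y\,\mathrm d\mathbf x\\
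&\le\iint\big(e(\mathbf y)^2|\mathbf a(\mathbf x)|^2+e(\mathbf x)^2|\mathbf b(\mathbf x-\mathbf y)|^2\big)\,\mathrm d\mathbf y\,\mathrm d\mathbf x\\
&=\big(\|\mathbf a\|_2^2+\|\mathbf b\|_2^2\big)\,\eta.
\end{aligned}\tag{5}$$
Since $(\rho^{\mathrm d}-e/2)^2\le2(\rho^{\mathrm d})^2+e^2/2$, the last parenthesis is at most $2\kappa$ whenever $\eta\le\gamma^2$. In that range $\eta_t\le-2(K_{\mathrm p}-\kappa)\eta\le0$. Hence $\eta$, which starts below $\gamma^2$, never reaches $\gamma^2$, and integration gives (3). ∎

This proves Theorem 2 of [5]. The explicit gain condition in the original proof follows by rescaling the two factors.

**Corollary 1 (Gain condition).** *Theorem 1 remains true with $\kappa$ replaced by*
$$\kappa_*=\Big(L+\frac\gamma2\Big)\|h\|_2+\sum_{i=1}^dM_i\|g_i\|_2,$$
*and $\kappa_*\le(F+G\gamma)/2$.*

*Proof.* Index the components of $\mathbf a$ and $\mathbf b$ by $i=0,\dots,d$, and set $M_0=L+\gamma/2$. Then $\|a_i\|_2\le M_i$ whenever $\eta\le\gamma^2$. Replacing $(a_i,b_i)$ by $(w_ia_i,b_i/w_i)$, with constants $w_i>0$, leaves the first line of (5) unchanged. The theorem therefore holds with
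$$\kappa_{\mathbf w}=\frac12\sum_{i=0}^d\big(w_i^2M_i^2+w_i^{-2}\|b_i\|_2^2\big).$$
The infimum over the weights is $\kappa_*$, and we pass to this limit in (3). The last claim follows from $\|h\|_2\le G$. ∎

**Remark.** The proof does not use the form of $\hat{\mathbf f}$, so it covers any kernel mismatch satisfying (A2). It also applies unchanged if $e(\cdot,t)$ and $\rho^{\mathrm d}(\cdot,t)$ are only in the Sobolev space $H^1$, with $e\in C^1([0,T);L^2)$. In that case $\tilde{\mathbf V}$ is still $C^1$ in space, $e^2\tilde{\mathbf V}\in W^{1,1}$, and (4) holds almost everywhere.

## V. Structural perturbations

Suppose now that sensing is unlimited and that a periodic field $\mathbf W(\mathbf x,t)$ is added to the agents' velocity. The error then obeys (1) with $\mathbf W$ in place of $\tilde{\mathbf V}$. Identity (4) yields Theorem 3 of [5], with the same ultimate bound.

**Theorem 2 (Bounded error).** *Assume (A1), $\|W_i\|_\infty\le\bar W_i$ and $\|\nabla\cdot\mathbf W\|_\infty\le\widehat W$ for all $t$. Let $H=2(L\widehat W+\sum_{i=1}^dM_i\bar W_i)$, and suppose $A:=2K_{\mathrm p}-\widehat W>0$. Then every solution satisfies*
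$$\|e(\cdot,t)\|_2^2\le\exp(-At/2)\,\|e(\cdot,0)\|_2^2+H^2/A^2.$$
*In particular, $\limsup_{t\to\infty}\|e(\cdot,t)\|_2\le H/A$.*

*Proof.* The function $r=\rho^{\mathrm d}\nabla\cdot\mathbf W+\nabla\rho^{\mathrm d}\cdot\mathbf W$ has $\|r\|_2\le H/2$. Integrate (4) with $\mathbf W$ in place of $\tilde{\mathbf V}$, and use $2er\le\frac A2e^2+\frac2Ar^2$. For $\eta=\|e\|_2^2$, this gives
$$\eta_t\le-A\eta+\int2er\,\mathrm d\mathbf x\le-\frac A2\Big(\eta-\frac{H^2}{A^2}\Big).$$
Integrating this linear inequality proves the claim. ∎

## VI. Discontinuous kernels

We return to (1) and examine the role of (A2). Consider a sharp truncation in the following setting.

**(A3)** We have $0<\Delta<\pi$, and $\mathbf f$ agrees on $\{|\mathbf z|\ge\Delta\}$ with a periodic $C^1$ field.

Then $\mathbf g$ is bounded, and its divergence is the finite measure
$$h=-(\nabla\cdot\mathbf f)\,\mathbf 1_{\{|\mathbf z|>\Delta\}}\,\mathrm d\mathbf z-\frac{\mathbf f\cdot\mathbf z}{\Delta}\,\sigma,\tag{6}$$
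where $\sigma$ is surface measure on $\{|\mathbf z|=\Delta\}$ (counting measure if $d=1$). Thus (A2) holds exactly when the normal component of $\mathbf f$ vanishes on that sphere. The estimates in [5] do not account for the surface term.

Jumps in the kernel are known to allow blow-up in nonlocal conservation laws [8]. Our example reduces (1) to the damped Burgers equation, whose breakdown for steep data is classical; see, e.g., [9].

**Proposition 1 (Failure without (A2)).** *Let $d=1$, $\Delta=\pi/2$ and $\rho^{\mathrm d}\equiv1$. Let $f$ be a smooth, odd, periodic kernel with $f(z)=z/\pi-1$ on $[\pi/2,3\pi/2]$. For all $K_{\mathrm p},\gamma>0$, equation (1) has a smooth solution with $\|e(\cdot,0)\|_2<\gamma$ whose $L^2$ norm tends to infinity in finite time. The initial density is positive and has the same mass as $\rho^{\mathrm d}$.*

*Proof.* Here
$$h=\tfrac12(\delta_{\pi/2}+\delta_{3\pi/2})-\tfrac1\pi\mathbf 1_{(\pi/2,\,3\pi/2)}.$$
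If $v$ is smooth, $\pi/2$-periodic and of zero mean, then $g*v_x=h*v=v$. Therefore $e=v_x$ solves (1) whenever such a $v$ solves
$$v_t+vv_x=-kv,\qquad k=K_{\mathrm p}-1.\tag{7}$$

Choose a smooth, $\pi/2$-periodic $e_0$ of zero mean with $e_0<1$, $\|e_0\|_2<\gamma$ and $m:=-\min e_0>|k|$. It suffices to repeat a narrow negative bump of depth $|k|+1$ and subtract the mean. Let $v_0$ be the primitive of $e_0$ with zero mean, and set $s(t)=\int_0^t\exp(-k\tau)\,\mathrm d\tau$. Since $m>|k|$, we have $s(T)=1/m$ for some finite $T$.

For $t<T$, the map $\xi\mapsto\xi+s(t)v_0(\xi)$ is a diffeomorphism of the circle, and
$$v\big(\xi+s(t)v_0(\xi),t\big)=\exp(-kt)\,v_0(\xi)$$
defines a smooth, $\pi/2$-periodic solution of (7). Integrating (7) in space shows that its mean stays zero. A change of variables gives
$$\|e(\cdot,t)\|_2^2=\exp(-2kt)\int\frac{e_0(\xi)^2}{1+s(t)e_0(\xi)}\,\mathrm d\xi.$$
Near a minimum point $\xi_0$ of $e_0$, we have $0\le1+e_0(\xi)/m\le C(\xi-\xi_0)^2$. By Fatou's lemma, the integral tends to infinity as $t\uparrow T$. ∎

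Stability survives the jump in other norms. The next proof uses two standard devices for transport equations: multiplication by the sign of the solution, as in [10], and the maximum principle.

**Theorem 3 (Stability with a sharp truncation).** *Assume (A3), and let $|h|$ be the total variation measure of (6).*

*(i) Under (A1), the constant*
$$\Lambda=\sup_{\mathbf y,t}\Big\{\int|\nabla\rho^{\mathrm d}(\mathbf y+\mathbf z,t)\cdot\mathbf g(\mathbf z)|\,\mathrm d\mathbf z+\int\rho^{\mathrm d}(\mathbf y+\mathbf z,t)\,|h|(\mathrm d\mathbf z)\Big\}$$
*is finite, and every solution of (1) satisfies*
$$\|e(\cdot,t)\|_1\le\exp[-(K_{\mathrm p}-\Lambda)t]\,\|e(\cdot,0)\|_1.$$
*Thus $K_{\mathrm p}>\Lambda$ gives global exponential stability in $L^1$.*

*(ii) Suppose $\rho^{\mathrm d}\le R$ and $|\nabla\rho^{\mathrm d}|\le R$ for all $\mathbf x$ and $t$. If*
$$K_{\mathrm p}>\kappa_\infty:=R\|\mathbf g\|_1+(R+\gamma)\,|h|(\Omega),$$
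*then every solution with $\|e(\cdot,0)\|_\infty<\gamma$ satisfies $\|e(\cdot,t)\|_\infty\le\gamma\exp[-(K_{\mathrm p}-\kappa_\infty)t]$. In particular, it decays in $L^2$.*

*Proof.* (i) By (6), $|h|\le C(\mathrm d\mathbf z+\sigma)$. The volume integrals in $\Lambda$ are bounded by (A1). For the surface integral, the divergence theorem applied to $\mathbf z\,\rho^{\mathrm d}(\mathbf y+\mathbf z)/\Delta$ on the ball $\{|\mathbf z|<\Delta\}$ gives
$$\int\rho^{\mathrm d}(\mathbf y+\mathbf z)\,\sigma(\mathrm d\mathbf z)\le\frac d\Delta\|\rho^{\mathrm d}\|_1+\|\nabla\rho^{\mathrm d}\|_1.$$
Hence $\Lambda<\infty$.

The function $|e|$ is locally Lipschitz. Multiplying (1) by $\operatorname{sgn}e$ gives, almost everywhere,
$$|e|_t+K_{\mathrm p}|e|+\nabla\cdot(|e|\tilde{\mathbf V})=(\operatorname{sgn}e)\big[\nabla\rho^{\mathrm d}\cdot(\mathbf g*e)+\rho^{\mathrm d}(h*e)\big].$$
By Fubini's theorem, the integral of the right side is at most $\Lambda\|e\|_1$. Thus $(\|e\|_1)_t\le-(K_{\mathrm p}-\Lambda)\|e\|_1$ for almost every $t$, which proves (i).

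(ii) Fix $0<\lambda<K_{\mathrm p}-\kappa_\infty$. Suppose that $|e|$ reaches $\gamma\exp(-\lambda t)$, and consider a point where this first happens. At that point,
$$|e|=\|e\|_\infty\le\gamma,\qquad\nabla e=0,\qquad|e|_t\ge-\lambda|e|.$$
There we also have $|\tilde{\mathbf V}|\le\|\mathbf g\|_1|e|$ and $|\nabla\cdot\tilde{\mathbf V}|\le|h|(\Omega)\,|e|$. Equation (1) then gives $|e|_t\le-(K_{\mathrm p}-\kappa_\infty)|e|<-\lambda|e|$, a contradiction. Letting $\lambda\uparrow K_{\mathrm p}-\kappa_\infty$ proves (ii). ∎

## VII. Conclusions

Under the kernel regularity that its original proof already requires, the semiglobal stability theorem of [5] follows from identity (4) and the elementary estimate (5). A rescaling gives a gain threshold no larger than the original one, and the same identity gives the perturbation bound. When a sharp truncation breaks this regularity, no single gain need work on an $L^2$ ball. Stability then holds globally in $L^1$ and, for targets that are uniformly bounded together with their gradients, semiglobally in $L^\infty$.
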